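\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\Pt}{P^t}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\ferm}{f_{\mathrm{erm}}}
\newcommand{\fbal}{f_{\mathrm{bal}}}
\newcommand{\fadj}{f_{\mathrm{adj}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pa}{pa}

\title{Balance, Adjust, or Nothing Works:\\ The Causal Graphs in Which Unstructured Data Can Be Debiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
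\maketitle

\begin{abstract}
Data balancing, independence regularizers and related methods for fairness or robustness are justified by causal graphs over parts of the input that the learner never sees separately. Earlier work checks particular methods on particular graphs. We treat all methods and all graphs with one auxiliary factor, allowing hidden confounders and an unknown mixing of the parts. We first give a necessary and sufficient graphical condition for recovering the distribution in which the causes of the factor are cut off, together with weights that produce it. We then show that, when only the label and the factor are annotated, the optimal predictor for that distribution can be recovered only if it is constant or is given by ordinary training, joint balancing or back-door adjustment. In every other graph, either the predictor is unidentifiable even with the parts observed, or there are tasks on which a robust classifier is almost perfect while no method can be guaranteed to beat chance appreciably. If the factor may be readable from the input, adjustment fails too, and balancing is the only mitigation left.
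\end{abstract}

\section{Introduction}

A model that predicts a label $Y$ from covariates $X$ may exploit a dependence between $Y$ and an auxiliary factor $Z$, such as an image background or a demographic attribute. When that dependence is unstable or unfair, one can resample the data \cite{kamiran,idrissi,makar}, penalize dependence between the model and $Z$ \cite{veitch,puli,kaur}, or average predictions over $Z$ \cite{pope,landeiro}. These remedies are commonly motivated by a causal graph whose nodes are parts of the input, for instance the animal and its background. The learner, however, only sees the picture. Three predictors can be computed from the training distribution $\Pt$ without taking the picture apart.

\begin{definition}[Ordinary training, balancing and adjustment]\label{def:three}
Let $Q(x,y,z)=\Pt(y)\Pt(z)\Pt(x\mid y,z)$ be the jointly balanced distribution. We write
\[
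\ferm(y\mid x)=\Pt(y\mid x),\qquad \fbal(y\mid x)=Q(y\mid x),\qquad \fadj(y\mid x)=\sum_z \Pt(z)\Pt(y\mid x,z).
\]
\end{definition}

Schrouff et al.\ \cite{schrouff} showed that balancing need not delete the undesired edges of the graph, and that the appropriate remedy changes with the graph. They gave sufficient conditions for balancing and compared it with regularization on four graphs. This leaves an open-ended question. When balancing fails, is there another method that succeeds, perhaps one not yet invented?

We answer this question for every graph with one auxiliary factor. Our contributions are the following: (1) we characterize when any method can delete the edges into $Z$, for an arbitrary set of annotated variables, and show that reweighting then suffices; (2) we prove that, with $Y$ and $Z$ annotated, the predictors of Definition~\ref{def:three} and the constant predictor exhaust what any method can guarantee, and that elsewhere an unknown decomposition can reduce accuracy from almost perfect to chance; (3) we show that without overlap the only remaining mitigation is balancing; and (4) we apply the criteria to the graphs of \cite{schrouff} and to some close variants.

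\section{Preliminaries}

\subsection{Causal framework}

We consider a causal Bayesian network (CBN) with three kinds of nodes: \emph{annotated} variables $S$, which include $Y$ and $Z$; \emph{components} $V=(V_1,\dots,V_n)$ of the input; and latent variables. The set $S$ may contain further factors or tabular covariates. Each variable in $O=S\cup V$ is discrete or Euclidean and has a density given its parents. Sums stand for integrals where needed, and equalities hold almost everywhere.

\begin{assumption}[Unknown decomposition]
The learner observes $(X,S)$, where $X=g(V)$ for an unknown bimeasurable bijection $g$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
The density $\Pt(v,s)$ is strictly positive.
\end{assumption}

We remove the second assumption in Section~\ref{sec:nooverlap}. A \emph{model} is a CBN together with a map $g$.

Let $\G$ be the latent projection of the graph on $O$. It has an edge $A\to B$ if a directed path from $A$ to $B$ has only latent interior nodes. It has an edge $A\bi B$ if some latent node has such paths to both $A$ and $B$. We write $\G[W]$ for the subgraph induced by $W$. A \emph{district} is a maximal set connected by bidirected edges. We say that $A$ \emph{enters} $B$ if $A\to B$ or $A\bi B$. For an annotated node $A$, the notation $\In(A)$ means that some component enters $A$, and $\Out(A)$ means that some component is a child of $A$. Separation means $d$-separation in the underlying graph.

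\subsection{Desired criteria}

Let $\mathcal P$ be the family of distributions obtained by replacing the mechanism of $Z$ with any other mechanism on the same parents. The \emph{ideal distribution} $P^0\in\mathcal P$ draws $Z$ independently from $\Pt(z)$. Its graph $\G^0$ is $\G$ without the edges that have an arrowhead at $Z$. The \emph{ideal predictor} is $f^0(y\mid x)=P^0(y\mid x)$.

Suppose that $Y$ is not a descendant of $Z$, and let $V^\perp$ be the components that are not descendants of $Z$. The \emph{invariant predictor} $f^\perp=\Pt(Y\mid V^\perp)$ has the same risk throughout $\mathcal P$. We call $\G$ \emph{purely spurious} if $V^\perp$ separates $Y$ from the other components in $\G^0$. In that case $f^0=f^\perp$. This predictor is then risk-invariant and optimal on $P^0$, and hence minimax over $\mathcal P$ for any proper loss.

\begin{definition}[Recoverability]
A \emph{method} is any rule that computes an output from the graph and the exact training law of $(X,S)$. A target such as $P^0$, $f^0$ or $f^\perp$ is \emph{recoverable} in $\G$ if some method returns it for every model with that graph.
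\end{definition}

This covers every combination of pre-, in- and post-processing, with unlimited data and computation.

\section{Can we predict when every method fails?}

Two small examples show what can go wrong. All bits are independent unless an equation relates them, $\oplus$ is addition modulo two, and each noise bit $N,N',N''$ equals one with probability $1/4$.

\begin{example}[A causal task with a readable factor]\label{ex:causal}
Take $V_1\to Y\leftarrow U\to Z\to V_2$, with $V_1$ and the latent $U$ uniform and $V_2=Z=U$. In one model, $Y=V_1\oplus N$ and $X=(V_1,V_2)$. In another, $Y=V_1\oplus U\oplus N$ and $X=(V_1\oplus V_2,V_2)$. The training laws coincide and are already balanced. The first coordinate of $X$ is the optimal training classifier, and it is independent of $Z$ both marginally and given $Y$. Under $P^0$ it remains optimal in the first model. In the second model, $X$ becomes independent of $Y$.
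\end{example}

\begin{example}[A noisy label]\label{ex:noisy}
Let $U$ be a uniform latent class, and set $Z=U$, $Y=U\oplus N$, $V_1=U\oplus N'$ and $V_2=Z\oplus N''$. Overlap holds. The ideal predictor uses $V_1$ and ignores $V_2$. Since the two components are exchangeable in training, no method can tell $X=(V_1,V_2)$ from $X=(V_2,V_1)$.
\end{example}

The first failure is due to the lack of overlap. In the second, evidence arriving from upstream of $Z$ looks the same as evidence emitted downstream of it. The next section identifies the general form of this obstruction.

\section{Conditions for any method to remove the undesired edges}

\begin{definition}[Trap]
A set $T\subseteq S$ is a \emph{trap} if every node of $T$ has a child in $T\cup V$, and every district of $\G[T]$ contains a node entered by a component.
\end{definition}

For instance, $\{Z\}$ is a trap exactly when $\In(Z)$ and $\Out(Z)$ both hold, as in Example~\ref{ex:noisy}.

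\begin{theorem}[Ideal distribution]\label{thm:dist}
For any annotated set $S$, the distribution $P^0$ is recoverable in $\G$ if and only if
\begin{enumerate}
\item[(i)] no child of $Z$ lies in the district of $Z$, and
\item[(ii)] $Z$ belongs to no trap.
\end{enumerate}
In that case $P^0=w\Pt$, with $w$ given by \eqref{eq:weight} below. If (ii) fails, $P^0$ is not recoverable even among linear Gaussian models with linear $g$.
\end{theorem}

The proof is in Appendix~\ref{app:dist}. Condition (i) alone is the criterion of Tian and Pearl \cite{tian} for the case where every component is observed separately. Condition (ii) is therefore the exact cost of not knowing the decomposition.

\paragraph{Computing the weights.} Fix a topological order of $\G$. Start from $W=S$ and $k_S(x,s)=\Pt(x,s)$, and apply the following rules for as long as possible.
\begin{enumerate}
\item If $j\in W$ has no child in $W\cup V$, remove $j$ from $W$ and set $k_{W\setminus j}=\sum_{s_j}k_W$.
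\item If no component enters a district $C$ of $\G[W]$, remove $C$ from $W$ and set
\[
k_{W\setminus C}=k_W\Big/\prod_{j\in C}\bar k_W(s_j\mid s_{\mathrm{pre}(j)}).
\]
Here $\bar k_W=\sum_x k_W$ is a density in $s_W$ for each fixed $s_{S\setminus W}$, and $\mathrm{pre}(j)$ is the set of nodes of $W$ that precede $j$.
\end{enumerate}
Condition (ii) holds exactly when $Z$ is eventually removed, so it can be checked in polynomial time. Let $H(x,s)$ be the product of the ratios $k_W/k_{W'}$ over those steps $W\to W'$ that remove nodes from the district of $Z$ in $\G$. The weight is
\begin{equation}\label{eq:weight}
w(x,s)=\Pt(z)\,\frac{\sum_{z'}H(x,s_{S\setminus Z},z')}{H(x,s)}.
\end{equation}
No step looks inside $x$.

\section{Conditions for any method to produce the ideal predictor}\label{sec:pred}

In this section $S=\{Y,Z\}$, which is the usual setting for data balancing. Recovering $f^0$ can be easier than recovering $P^0$, and one might expect larger graphs to call for ever more elaborate methods. The next theorem shows that they do not. Proofs for this section are in Appendix~\ref{app:pred}.

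\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{7.3cm}ll}
\toprule
 & Condition on $\G$ & Weight $P^0/\Pt$ & $f^0$\\
\midrule
R1 & Nothing enters $Z$. & $1$ & $\ferm$\\
R2 & $Z$ has no child. & $\Pt(z)/\Pt(z\mid x,y)$ & $\ferm$\\
R3 & $Y$ is the only node that enters $Z$; there is no edge $Z\to Y$; if $Y\bi Z$, no component enters $Y$. & $\Pt(z)/\Pt(z\mid y)$ & $\fbal$\\
R4 & $Y$ is the only child of $Z$, and $Z\to Y$ is the only edge with an arrowhead at $Y$. & $Q(x\mid y)/\Pt(x\mid y,z)$ & $\fbal$\\
R5 & $Y\bi Z$ is the only edge with an arrowhead at $Z$; $Y$ has no child; no child of $Z$ lies in the district of $Z$. & $\fadj(y\mid x)/\Pt(y\mid x,z)$ & $\fadj$\\
R6 & $Y$ is the only child of $Z$; $Y$ has no child; $Y$ and $Z$ lie in different districts. & $\Pt(z)/\Pt(z\mid x)$ & $\fadj$\\
\midrule
R7 & $V$ separates $Y$ from $Z$. & & $\ferm$\\
R8 & No component is adjacent to $Y$, and there is no edge $Z\to Y$. & & $\Pt(y)$\\
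\bottomrule
\end{tabular}
\caption{All graphs in which the ideal predictor is recoverable from $(X,Y,Z)$. Rows may overlap. The weight in R3 is joint balancing.}\label{tab:rows}
\end{table}

\begin{theorem}[Ideal predictor]\label{thm:pred}
The ideal predictor is recoverable in $\G$ if and only if one of R1--R8 holds, and it is then given by Table~\ref{tab:rows}. The ideal distribution is recoverable if and only if one of R1--R6 holds.

If none of R1--R8 holds, then at least one of the following is true, already for binary $Y,Z$ and finite components.
\begin{enumerate}
\item[(a)] The ideal predictor is not recoverable even when $g$ is known.
\item[(b)] For every $\varepsilon>0$ there is a CBN with two properties. Some classifier based on $V$ has the same accuracy, at least $1-\varepsilon$, on every distribution in $\mathcal P$. Yet for every method there is a bijection $g$ such that the classifier it returns has expected accuracy at most $1/2+\varepsilon$ on $P^0$.
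\end{enumerate}
Statement (b) holds whenever, in addition, no child of $Z$ lies in the district of $Z$.
\end{theorem}

In (b) the method may be randomized and may know the whole CBN, latent variables included. Only $g$ is hidden. Since $P^0\in\mathcal P$, statement (b) also rules out any useful guarantee on worst-case accuracy over $\mathcal P$.

The theorem also says how much of the graph one needs to know. Among solvable graphs, the graph matters only through a choice among four formulas, all of which can be computed from a single classifier for the pair $(Y,Z)$. The data cannot make this choice. By the chain rule, every positive law of $(X,Y,Z)$ is generated by a complete graph in the order $(V,Y,Z)$, in the order $(Y,Z,V)$ and in the order $(V,Z,Y)$. These graphs satisfy R2, R3 and R6, and call for $\ferm$, $\fbal$ and $\fadj$ respectively.

\subsection{Without overlap, only balancing remains}\label{sec:nooverlap}

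A background color or a marker token can often be read exactly from the input. This violates Assumption~\ref{as:overlap}, even if all combinations of $Y$ and $Z$ occur.

\begin{theorem}[Completeness of balancing]\label{thm:nooverlap}
Consider discrete models, and replace Assumption~\ref{as:overlap} by $\Pt(y,z)>0$. The ideal predictor is recoverable if and only if one of R1--R4 or R8 holds. In particular, whenever any method recovers it, it equals $\ferm$, $\fbal$ or the constant $\Pt(y)$.
\end{theorem}

\subsection{The invariant predictor requires no further methods}

We return to Assumption~\ref{as:overlap}. Aiming at $f^\perp$ instead of $f^0$ does not lengthen the list.

\begin{corollary}\label{cor:inv}
Suppose that $Y$ is not a descendant of $Z$. The invariant predictor is recoverable if and only if either no node of $V^\perp$ is adjacent to $Y$, or $\G$ is purely spurious and satisfies one of R1--R8. It equals $\Pt(y)$ in the first case and $f^0$ in the second.
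\end{corollary}

\section{Case study: four graphs and their neighbors}

We apply the results to the four graphs of \cite{schrouff}. Each contains $Y\bi Z$ and $Z\to V_2$. Our $P^0$ removes only edges into $Z$, whereas that paper marks further edges as undesired in its last two graphs.

\paragraph{Anti-causal task, $Y\to V_1$.} Row R3 applies. Balancing produces $P^0$, with or without overlap.

\paragraph{Causal task, $V_1\to Y$.} Row R5 applies, so under overlap the ideal predictor is $\fadj$. Without overlap no method recovers it. In particular, Example~\ref{ex:causal} shows that the marginal independence regularizer suggested for this graph needs assumptions beyond the graph.

\paragraph{A second factor.} Add to the anti-causal task an unannotated factor $Z'$ that is confounded with $Y$ and with $Z$ and has its own component $V_3$. The projection contains $Y\bi V_3\bi Z$, and Theorem~\ref{thm:pred}(b) applies. Annotating $Z'$ removes the trap, and \eqref{eq:weight} becomes $\Pt(z)/\Pt(z\mid y,z')$.

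\paragraph{Entangled task.} Add $Y\to V_2$ to the anti-causal task. Row R3 still applies, but the graph is not purely spurious. Balancing recovers $f^0$, and no method recovers $f^\perp$.

\paragraph{Neighboring graphs.} The boundary does not run between causal and anti-causal tasks. The causal chain $V_1\to Y\to Z\to V_2$ satisfies R3, so balancing is exact. The graph of Example~\ref{ex:noisy}, where the background follows the true class and the label is noisy, falls under Theorem~\ref{thm:pred}(b). So does the mixed task $V_0\to Y\to V_1$, $Y\bi Z\to V_2$, in which $\{Y,Z\}$ is a trap. This last graph is purely spurious, and deleting either $V_0$ or $V_1$ makes it solvable.

\section{Related works}

\textbf{Balancing and regularization.} Sufficient conditions for particular methods appear in \cite{makar,puli,veitch,schrouff}. Kaur et al.\ \cite{kaur} prove that no fixed conditional independence constraint suits all graphs, and structure-agnostic methods have since been proposed \cite{behnam}. Our negative results concern all methods and hold when the graph is known. The predictors of Definition~\ref{def:three} are not new, nor is the use of a classifier for $(Y,Z)$ \cite{sun}. Rows R4 and R5 are front-door formulas \cite{pearl}. What is new is that the list is complete.

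\textbf{Identification with observed components.} Our weights use the district factorization of Tian and Pearl \cite{tian,tian2} and resemble the fixing operations of \cite{richardson,bhattacharya}. Traps play a role similar to that of hedges \cite{shpitser}. Graph surgery \cite{subbaswamy}, causal bootstrapping \cite{little} and stable blankets \cite{kuhne,xiang} apply causal graphs to prediction, with access to the individual nodes. Cluster graphs \cite{anand} treat the opposite situation to ours: the variables in a cluster are observed, but the graph among them is unknown.

\textbf{Unidentifiable representations.} Measure-preserving maps obstruct nonlinear independent component analysis and disentanglement \cite{hyvarinen,locatello}, and our counterexamples build on that idea. Related impossibility results concern invariant learning without environments \cite{lin} and counterfactual invariance \cite{fawkes}. A predictor can be recoverable when the components are not, and our results determine when this happens.

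\section{Discussion}

Balancing fails in many graphs, but in the setting of Section~\ref{sec:pred} the only mitigation that can be guaranteed to succeed in its place is adjustment, and only under overlap. Outside Table~\ref{tab:rows}, a guarantee requires something other than a new training objective. Examples are further annotations, further environments, or knowledge of $g$ built into an architecture or a pre-trained representation. Theorem~\ref{thm:dist} says exactly which annotations suffice to recover $P^0$.

\textbf{Limitations.} As in classical identification theory, recoverability is a worst-case notion over models. Rank conditions or restrictions on $g$ can restore it for particular models. The constructions for Theorem~\ref{thm:pred}(b) use large alphabets and unstructured bijections. The linear counterexamples for Theorem~\ref{thm:dist} use real-valued annotations, and we have not proved that every trap is an obstruction when all annotations are binary. We give no finite-sample rates.

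\textbf{Future work.} The factor $Z$ may be a tuple, but it is a single node. The case of several factors with separate mechanisms remains open, as does the classification for $f^0$ with additional annotations.

\begin{thebibliography}{99}\small
\bibitem{anand} T. Anand, A. Ribeiro, J. Tian and E. Bareinboim. Causal effect identification in cluster DAGs. \emph{AAAI}, 2023.
\bibitem{behnam} A. Behnam and B. Wang. Structure-agnostic causal representation learning. arXiv:2610.00968, 2026.
\bibitem{bhattacharya} R. Bhattacharya, R. Nabi and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. \emph{JMLR}, 2022.
\bibitem{fawkes} J. Fawkes and R. Evans. Results on counterfactual invariance. Preprint, 2023.
\bibitem{hyvarinen} A. Hyv\"arinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, 1999.
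\bibitem{idrissi} B. Idrissi, M. Arjovsky, M. Pezeshki and D. Lopez-Paz. Simple data balancing achieves competitive worst-group-accuracy. \emph{CLeaR}, 2022.
\bibitem{kamiran} F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. \emph{Knowledge and Information Systems}, 2012.
\bibitem{kaur} J. Kaur, E. Kiciman and A. Sharma. Modeling the data-generating process is necessary for out-of-distribution generalization. \emph{ICLR}, 2023.
\bibitem{kuhne} L. K\"uhne, F. Schur and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
\bibitem{landeiro} V. Landeiro and A. Culotta. Robust text classification in the presence of confounding bias. \emph{AAAI}, 2016.
\bibitem{lin} Y. Lin, S. Zhu, L. Tan and P. Cui. ZIN: when and how to learn invariance without environment partition? \emph{NeurIPS}, 2022.
\bibitem{little} M. Little and R. Badawy. Causal bootstrapping. arXiv:1910.09648, 2019.
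\bibitem{locatello} F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. \emph{ICML}, 2019.
\bibitem{makar} M. Makar, B. Packer, D. Moldovan, D. Blalock, Y. Halpern and A. D'Amour. Causally motivated shortcut removal using auxiliary labels. \emph{AISTATS}, 2022.
\bibitem{pearl} J. Pearl. Causal diagrams for empirical research. \emph{Biometrika}, 1995.
\bibitem{pope} D. Pope and J. Sydnor. Implementing anti-discrimination policies in statistical profiling models. \emph{American Economic Journal: Economic Policy}, 2011.
\bibitem{puli} A. Puli, L. Zhang, E. Oermann and R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. \emph{ICLR}, 2022.
\bibitem{richardson} T. Richardson, R. Evans, J. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. \emph{Annals of Statistics}, 2023.
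\bibitem{schrouff} J. Schrouff, A. Bellot, A. Rannen-Triki, A. Malek, I. Albuquerque, A. Gretton, A. D'Amour and S. Chiappa. Mind the graph when balancing data for fairness or robustness. \emph{NeurIPS}, 2024. arXiv:2406.17433.
\bibitem{shpitser} I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}, 2006.
\bibitem{subbaswamy} A. Subbaswamy, B. Chen and S. Saria. A unifying causal framework for analyzing dataset shift-stable learning algorithms. \emph{Journal of Causal Inference}, 2022.
\bibitem{sun} Q. Sun, K. Murphy, S. Ebrahimi and A. D'Amour. Beyond invariance: test-time label-shift adaptation for distributions with ``spurious'' correlations. arXiv:2211.15646, 2023.
\bibitem{tian} J. Tian and J. Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.
\bibitem{tian2} J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. \emph{UAI}, 2002.
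\bibitem{veitch} V. Veitch, A. D'Amour, S. Yadlowsky and J. Eisenstein. Counterfactual invariance to spurious correlations in text classification. \emph{NeurIPS}, 2021.
\bibitem{xiang} H. Xiang. Stable blanket with hidden variables and cycles. arXiv:2605.01856, 2026.
\end{thebibliography}

\appendix

\section{Kernels and conventions for counterexamples}

\paragraph{Kernels.} For $C\subseteq O$, let $K[C](o)$ be the density of $C$ at $o_C$ when $O\setminus C$ is set to $o_{O\setminus C}$ by intervention. Then $\Pt=K[O]$ and $P^0=\Pt(z)K[O\setminus Z]$. We use three standard facts \cite{tian,tian2}, none of which requires overlap.
\begin{itemize}
\item[(F1)] $K[C]$ depends only on the variables in $C\cup\pa(C)$.
\item[(F2)] If $j\in C$ has no child in $C$, then $\sum_{o_j}K[C]=K[C\setminus j]$.
\item[(F3)] If $C$ and $C'$ are disjoint and no bidirected edge joins them, then $K[C\cup C']=K[C]K[C']$.
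\end{itemize}

\paragraph{Counterexamples.} We place an independent latent variable on each bidirected edge that we use, and let each node depend on its parents in $\G$ and its incident latent variables. Any graph with projection $\G$ can simulate such a model, because its latent nodes can pass tuples along the paths that define the edges. Unused nodes are independent noise, or constants in the case of discrete components.

A component may display several coordinates, so it may play several roles. If a component enters $A$, it can display an exogenous variable on which $A$ depends. For a directed edge the component draws that variable, and for a bidirected edge it copies it from the latent node. We call this an \emph{input} to $A$. A component that is a child of $A$ can display a noisy function of $A$, which we call an \emph{output} of $A$.

Let $V_1\bi\cdots\bi V_m$ be a path of components, and suppose that $V_i$ can compute a bit $e_i$. Put uniform bits $r_1,\dots,r_{m-1}$ on the edges, set $r_0=r_m=0$, and let $V_i$ display $r_{i-1}\oplus r_i\oplus e_i$. We call these \emph{shares} of $\bigoplus_i e_i$. Their sum is that bit, and the first $m-1$ shares are uniform and independent of all variables that do not involve the $r_i$.

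For $\alpha>0$, let $N(\alpha)$ denote a fresh bit with law $\phi_\alpha(0)=1/(1+\alpha)$, $\phi_\alpha(1)=\alpha/(1+\alpha)$. Different occurrences use independent randomness.

\section{Removing the undesired edges: proof of Theorem~\ref{thm:dist}}\label{app:dist}

\subsection{Sufficiency}

A set $W$ is a trap exactly when neither rule applies to it. Moreover, neither rule removes a node of a trap $T\subseteq W$. Indeed, such a node has a child in $W\cup V$, and its district in $\G[W]$ contains its district in $\G[T]$, which a component enters. The procedure therefore stops at the largest trap $T^*$, which may be empty. Condition (ii) says that $Z\notin T^*$.

We show by induction that $k_W=K[W\cup V]$, evaluated at $v=g^{-1}(x)$. For now we use on the input space the image under $g$ of the reference measure of $V$. The claim holds for $W=S$, and Rule 1 preserves it by (F2).

Consider Rule 2. No bidirected edge joins $C$ to the rest of $W\cup V$, so $K[W\cup V]=K[C]\,K[(W\setminus C)\cup V]$. For $j\in C$, let $C_{\le j}$ and $C_{<j}$ be the nodes of $C$ up to $j$ and strictly before $j$. By (F2) and (F3), the conditional density of $j$ given all its predecessors under $K[W\cup V]$ is $K[C_{\le j}]/K[C_{<j}]$. No component is a parent of $C$, so by (F1) this ratio involves only annotated variables. It is therefore also the conditional density of $j$ given its annotated predecessors, which is $\bar k_W(s_j\mid s_{\mathrm{pre}(j)})$. The product over $j\in C$ telescopes to $K[C]$. This completes the induction.

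Let $D$ be the district of $Z$ in $\G$. Each step removes nodes from a single district of $\G$. By (F3), a step $W\to W'$ that removes nodes of $D$ has ratio $K[D\cap(W\cup V)]/K[D\cap(W'\cup V)]$. Hence
\[
H=K[D]\big/K[D\cap(T^*\cup V)].
\]
By (i), (ii) and (F1), the denominator does not depend on $z$. By (i), (F2) and (F3),
\[
\frac{P^0}{\Pt}=\Pt(z)\frac{K[D\setminus Z]}{K[D]}=\Pt(z)\frac{\sum_{z'}K[D]}{K[D]}=\Pt(z)\frac{\sum_{z'}H}{H}=w.
\]
Passing to an equivalent reference measure on the input space, such as the training law of $X$, multiplies all $k_W$ by one positive function of $x$. It leaves $\bar k_W$ and $H$ unchanged. Thus $w$ can be computed without knowing $g$.

\subsection{Necessity of (i)}

This part is due to Tian and Pearl \cite{tian}. We give a parity argument in the style of \cite{shpitser}, because we also need its consequence for $f^0$.

\begin{lemma}\label{lem:parity}
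Suppose that $\G$ contains a path $Z\bi A_1\bi\cdots\bi A_m$ and the edge $Z\to A_m$. Then $P^0$ is not recoverable, even when $g$ is known. If $S=\{Y,Z\}$ and $Y$ lies on the path, the same holds for $f^0$.
\end{lemma}

\begin{proof}
Put uniform bits $u_1,\dots,u_m$ on the edges. In the first model,
\[
Z=u_1,\qquad A_i=u_i\oplus u_{i+1}\ \ (i<m),\qquad A_m=u_m\oplus Z\oplus N(1/3).
\]
In the second model, delete the terms $u_1$ and $Z$ from the equations for the $A_i$. In both models, $(Z,A_1,\dots,A_{m-1})$ is uniform and $\bigoplus_iA_i$ is an independent bit with law $\phi_{1/3}$. The training laws are thus equal and positive. Under $P^0$, the vector $(A_1,\dots,A_m)$ is uniform in the first model and keeps its training law in the second. If $Y$ is one of the $A_i$ and the others are components, then $f^0=1/2$ in the first model and $f^0\in\{1/4,3/4\}$ in the second.
\end{proof}

\subsection{Necessity of (ii)}

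Let $T$ be a trap containing $Z$. For each $j\in T$ choose one child in $T\cup V$, and call $j$ an \emph{exit} if the chosen child is a component. In each district of $\G[T]$, choose a \emph{root} entered by a component and a spanning tree of bidirected edges. Let $b(j)$ be the set of tree neighbors of $j$ that are farther from the root.

Take independent standard Gaussian variables $n_j,u_j$ for $j\in T$. If $j$ is not a root, $u_j$ lies on the tree edge leading from $j$ towards the root. If $j$ is a root, the component entering it displays $I_j$. Here $I_j=u_j$ for a directed edge, and $I_j$ is $u_j$ plus independent Gaussian noise for a bidirected edge. Working from the leaves towards the roots, define
\[
c_j=2+\sum_{i\in b(j)}c_i(c_i-1).
\]
The structural equations on $T$ are
\[
S_j=\xi_j+\sum_{i:\ j\text{ is the chosen child of }i}S_i,\qquad \xi_j=n_j+u_j-\sum_{i\in b(j)}c_iu_i.
\]
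For each exit $j$, its chosen child displays $E_j$, equal to $S_j$ plus independent Gaussian noise. All other nodes of $O$ are independent standard Gaussians. The joint law of $(V,S)$ is centered, Gaussian and non-degenerate.

Consider the linear function of the components
\[
L=\sum_{j\text{ exit}}E_j-\sum_{j\text{ root}}c_jI_j.
\]
Following chosen children leads from each node of $T$ to exactly one exit, so $\sum_{j\text{ exit}}S_j=\sum_{j\in T}\xi_j$. Consequently $L$ equals $\sum_{j\in T}\big(n_j+(1-c_j)u_j\big)$ plus noise independent of $S$. For every $j\in T$,
\[
\Cov(L,\xi_j)=1+(1-c_j)-\sum_{i\in b(j)}c_i(1-c_i)=0.
\]
Hence $L$ is independent of $S$ under $\Pt$.

Let $a=\Cov(V,L)/\Var(L)$ under $\Pt$, and define the reflection $R(v)=v-2L(v)a$. Since $L(a)=1$, the map $R$ is a linear involution with $L\circ R=-L$. The variable $L$ is symmetric and independent of $(V-La,S)$, so $(R(V),S)$ and $(V,S)$ have the same training law.

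Under $P^0$, the variable $Z$ is a fresh draw and reaches exactly one exit, with coefficient one. Thus $\Cov(L(V),Z)=\Var(Z)>0$. The ideal covariance between $L(X)$ and $Z$ is therefore positive for $g=\mathrm{id}$ and negative for $g=R$. These two models have the same training law and different ideal distributions. \qed

\section{Producing the ideal predictor: proofs for Section~\ref{sec:pred}}\label{app:pred}

\subsection{The formulas in Table~\ref{tab:rows}}\label{app:formulas}

If a node $j$ has no bidirected edge, then $\Pt(j,\pa(j))=K[j]\,\Pt(\pa(j))$. To see this, apply (F2) and (F3) to the ancestors of $j$ and marginalize.

\emph{R1.} Here $K[Z]=\Pt(z)$, so $\Pt=\Pt(z)K[O\setminus Z]=P^0$.

\emph{R2.} By (F2), $P^0=\Pt(z)\Pt(x,y)$.

\emph{R3.} The district $D$ of $Z$ is either $\{Z\}$, with $K[D]=\Pt(z\mid y)$, or the parentless set $\{Y,Z\}$, with $K[D]=\Pt(y,z)$. In both cases $K[D]/K[D\setminus Z]=\Pt(z\mid y)$, so $P^0=Q$.

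\emph{R4.} We have $K[Y]=\Pt(y\mid z)$, so $K[V\cup Z]=\Pt(z)\Pt(x\mid y,z)$ by (F3). By (F2), $K[V]=Q(x\mid y)$. Hence $P^0=\Pt(z)K[Y]K[V]=\Pt(y,z)Q(x\mid y)$, and $P^0(x,y)=Q(x,y)$.

\emph{R5.} Remove $Y$ by Rule 1 and then $Z$ by Rule 2. Both lie in $D$, so $H=\Pt(y\mid x,z)\Pt(z)$. Equation~\eqref{eq:weight} gives $P^0=\Pt(x,z)\fadj(y\mid x)$.

\emph{R6.} Remove $Y$ and then $Z$ by Rule 1. Of these only $Z$ lies in $D$, so $H=\Pt(z\mid x)$ and $P^0=\Pt(x)\Pt(z)\Pt(y\mid x,z)$.

\emph{R7.} Call a path between $Y$ and $Z$ a \emph{link} if it has interior nodes and all of them are components and colliders. Condition R7 says that $Y$ and $Z$ are neither adjacent nor linked. Then no district $C$ has both $Y$ and $Z$ in $C\cup\pa(C)$, since a bidirected path within $C$ would give an edge or a link. So the district kernels that involve $y$ do not involve $z$, and they are common to $\Pt$ and $P^0$. All other factors of either distribution are free of $y$. It follows that $P^0(y\mid x)=\Pt(y\mid x)$.

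\emph{R8.} The node $Y$ has no parent in $\G$ and is isolated in $\G^0$, so $P^0(y\mid x)=\Pt(y)$.

The arguments for R1--R4 and R8 use only $\Pt(y,z)>0$.

\subsection{Every other graph contains an obstruction}

\begin{lemma}\label{lem:cases}
If none of R1--R8 holds, then $\G$ contains a path as in Lemma~\ref{lem:parity} with $Y$ on it, or $\G$ satisfies one of the following.
\begin{center}
\begin{tabular}{ll}
M1 & $\In(Z)$, $\Out(Z)$, and there is a link between $Y$ and $Z$.\\
M2 & $\In(Z)$, $\Out(Z)$, $Y$ enters $Z$, and $\In(Y)$ or $\Out(Y)$.\\
M3 & $\Out(Z)$, $Y\bi Z$, $\In(Y)$ and $\Out(Y)$.\\
M4 & $\Out(Z)$, $Y\bi Z$, $\In(Y)$ and $Y\to Z$.\\
M5 & $\In(Z)$, $Z\to Y$ and $\Out(Z)$.\\
M6 & $\In(Z)$, $Z\to Y$, $\In(Y)$ and $\Out(Y)$.
\end{tabular}
\end{center}
If none of R1--R6 holds, then (i) or (ii) of Theorem~\ref{thm:dist} fails.
\end{lemma}

\begin{proof}
Since R1 and R2 fail, some node enters $Z$ and $Z$ has a child.

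Suppose first that $Z\to Y$. If $Y$ lies in the district of $Z$, we have the required path. Otherwise $Y$ does not enter $Z$, so $\In(Z)$ holds. If $\Out(Z)$ holds, we have M5. If not, $Y$ is the only child of $Z$. The failure of R6 gives $\Out(Y)$, and the failure of R4 gives $\In(Y)$. This is M6.

Suppose now that there is no edge $Z\to Y$, so that $\Out(Z)$ holds. If $\In(Z)$ holds, the failures of R7 and R8 give M1 or M2. Otherwise $Y$ is the only node that enters $Z$, and the failure of R3 gives $Y\bi Z$ and $\In(Y)$. If $Y$ has a child, we have M3 or M4. If not, the failure of R5 gives a bidirected path from $Z$ to a child of $Z$. This path must start with $Z\bi Y$.

For the last claim, R7 and R8 were used only when $\In(Z)$ and $\Out(Z)$ both hold, and then $\{Z\}$ is a trap. This also covers M5. Under M3, M4 and M6, the set $\{Y,Z\}$ is a trap. A path as in Lemma~\ref{lem:parity} violates (i).
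\end{proof}

\subsection{Hiding the informative signal}

The plan is to show that a method can use an input $x$ only through the table $\Pt(x,\cdot,\cdot)$, and then to make this table uninformative. We need distributions that barely change under rescaling. They are the usual F{\o}lner sets of the multiplicative group of positive rationals. Fix a rational $\delta\in(0,1)$.

\begin{lemma}\label{lem:mask}
For every finite set $\Gamma$ of positive rationals, there is a random integer $J\ge1/\delta$, uniform on a finite set, such that the laws of $\gamma J$ and $J/\gamma$ are within total variation distance $\delta$ of the law of $J$ for all $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
Let $J=\prod_p p^{e_p}$, where $p$ ranges over $2$ and the primes that occur in $\Gamma$, and the $e_p$ are independent and uniform on $\{M,\dots,2M\}$. Multiplication by $\gamma^{\pm1}$ shifts the exponents by a fixed vector. This changes their law by $O(1/M)$ in total variation. Take $M$ large.
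\end{proof}

We call $J$ a \emph{mask} for $\Gamma$.

A \emph{base model} is a CBN on $\G$ with finitely valued components $V'$, binary $Y$, uniform binary $Z$, and positive rational probabilities $p(v',y,z)$. Its \emph{odds} are
\[
o(v')=(o_0,o_1),\qquad o_z=p(v',1,z)/p(v',0,z).
\]
We call a base model \emph{deceptive} if it has the following three properties.
\begin{itemize}
\item[(D1)] Some function of $V'$ predicts $Y$ with error at most $2\delta$, and this error does not depend on the mechanism of $Z$.
\item[(D2)] No function of $o(V')$ predicts $Y$ with accuracy above $1/2+3\delta$.
\item[(D3)] Either the model uses no edge out of $Z$ and $\Out(Z)$ holds, or it uses no edge with an arrowhead at $Z$ and $\In(Z)$ holds.
\end{itemize}

\begin{lemma}\label{lem:hide}
If $\G$ has a deceptive base model, then Theorem~\ref{thm:pred}(b) holds with $\varepsilon=5\delta$.
\end{lemma}

\begin{proof}
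We add two groups of coordinates to the components.

Let $\gamma(v')=p(v',0,1)/p(v',0,0)$, and let $1/\beta$ be an independent mask for the values of $\gamma$. In the first case of (D3), add the output $(B,\beta)$ of $Z$, with $B=Z\oplus N(\beta)$. In the second case, add the input $(B,\beta)$ to $Z$, with $B$ uniform and $Z=B\oplus N(\beta)$. Either way, the training probabilities are multiplied by a constant times $\phi_\beta(B\oplus z)$. Under $P^0$, the pair $(V',Y)$ has its base law, and $B$, $\beta$ and $(V',Y)$ are independent.

Next let $\sigma(v',B,\beta)=p(v',0,0)\phi_\beta(B)$, and let $J$ be a mask for the finitely many values of $\sigma$. Let some component display the independent noise $(J,I)$, where $I$ is uniform on $\{1,\dots,J\}$. We regard $(J,I)$ as a single coordinate, so overlap holds. The classifier in (D1) is unaffected by these additions, which proves the first property in (b).

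For a value $v$ of all the components, its training table is
\[
\tau_v(y,z)=\Pt(v,y,z)=\kappa\,p(v',y,z)\,\phi_\beta(B\oplus z)/J,
\]
where $\kappa$ is a constant. The table is determined by
\[
o(v'),\qquad \frac{\tau_v(0,1)}{\tau_v(0,0)}=\gamma(v')\beta^{1-2B},\qquad \tau_v(0,0)=\kappa\,\sigma(v',B,\beta)/J.
\]
Consider the joint law of these quantities and $Y$ under $P^0$. Conditioning on $(V',Y,B,\beta)$, we can replace $\sigma/J$ by $1/J$ at a cost of $\delta$ in total variation. Conditioning on $(V',Y,B,J)$, we can then replace $\gamma\beta^{1-2B}$ by $\beta^{1-2B}$ at a further cost of $\delta$. What remains is $o(V')$ and noise independent of $(V',Y)$. By (D2), no function of $\tau_V$, randomized or not, predicts $Y$ under $P^0$ with accuracy above $1/2+5\delta$.

Let $\Pi$ be the group of permutations of the values of $V$ that preserve $v\mapsto\tau_v$. All $g\in\Pi$ give the same training law, so the output $h$ of a method has the same distribution for all of them. If $g$ is uniform on $\Pi$, then $g(v)$ is uniform among the values with table $\tau_v$. Thus $h(g(V))$ is a randomized function of $\tau_V$. The accuracy of $h$ on $P^0$, averaged over $g$, is therefore at most $1/2+5\delta$. The same bound holds for at least one $g$.
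\end{proof}

\subsection{Deceptive models for M1--M6}

\begin{lemma}\label{lem:base}
Each of M1--M6 implies that $\G$ has a deceptive base model.
\end{lemma}

\begin{proof}
In all the constructions, $Y$ and $Z$ are uniform and the observed probabilities are positive rationals. In the first four,
\begin{equation}\label{eq:parity}
p(y\mid v',z)=\phi_\eta(C\oplus y\oplus z)
\end{equation}
for a constant $\eta$ and a bit $C=C(V')$ that is independent of $Y$. The odds are then a function of $C$, so (D2) holds.

\emph{M1.} Let $Y$ and $Z$ be independent uniform bits. The first component of the link can read $Y$: directly if the edge is directed, and otherwise through a latent bit that $Y$ copies. The last component reads $Z$ in the same way. Let the link display shares of $C=Y\oplus Z\oplus N(\delta)$, and let its last component also display $A=Z\oplus N(\delta)$. Then \eqref{eq:parity} holds. The classifier $C\oplus A$ differs from $Y$ by two noise bits, which gives (D1). The model uses a single edge at $Z$, and both $\In(Z)$ and $\Out(Z)$ hold, which gives (D3).

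\emph{M2 with $Y\bi Z$ and $\In(Y)$.} Put $E=N(\delta)$ on the bidirected edge. Let $A$ and $A'$ be uniform inputs to $Y$ and to $Z$. Set $Y=A\oplus E\oplus N(\delta)$ and $Z=A'\oplus E$. Then \eqref{eq:parity} holds with $C=A\oplus A'$, and $A$ satisfies (D1). No edge out of $Z$ is used.

\emph{M4.} Let $A$ be a uniform input to $Y$, let $\eta=\delta/4$, and put $q(y,z)=\phi_\delta(A\oplus z)\phi_\eta(y\oplus z)$. The diagonal entries of $q$ are at least $\eta$, and the others are at most $\eta$. On the bidirected edge put a variable $U$ with values $0,1,\ast$ and probabilities $\eta,\eta,1-2\eta$. Set $Z=1-Y$ if $U=Y$, and $Z=Y$ otherwise. Define the mechanism of $Y$ by
\[
\Pr(Y=y\mid A,U=y)=\frac{q(y,1-y)}{\eta},\qquad
\Pr(Y=y\mid A,U=\ast)=\frac{q(y,y)+q(1-y,y)-\eta}{1-2\eta}.
\]
These are valid probabilities. Given $A$, the cell $(y,1-y)$ receives mass $q(y,1-y)$ from $U=y$. The cell $(y,y)$ receives $\eta-q(1-y,y)$ from $U=1-y$, and the rest of $q(y,y)$ from $U=\ast$. So $(Y,Z)$ has law $q$ given $A$. Then \eqref{eq:parity} holds with $C=0$, and $A$ satisfies (D1). No edge out of $Z$ is used.

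\emph{M5.} Let $Z$ be uniform, set $Y=Z\oplus N(\delta)$, and use the output $A=Z\oplus N(\delta)$. Then \eqref{eq:parity} holds with $C=0$, and $A$ differs from $Y$ by two noise bits. No edge with an arrowhead at $Z$ is used.

In the remaining cases, $Y$ has an input or output $A$ with $A\oplus Y=N(\delta)$, which gives (D1). This bit multiplies both odds by $a=\delta^{1-2A}$. To hide that factor, let $1/\alpha_0$ and $1/\alpha_1$ be independent, identically distributed masks for $\{\delta\}$.

\emph{M2 with $Y\to Z$, or with $Y\bi Z$ and $\Out(Y)$.} In the first case $Z$ reads $Y$ directly, and $A$ is an input or an output, whichever is available. In the second case $Z$ reads a uniform latent bit that $Y$ copies, and $A$ is an output. Let $(\alpha_0,\alpha_1)$ be an input to $Z$, and draw $Z$ from the kernel $k(z\mid y)$ given by
\[
k(0\mid0)=\frac{1-\alpha_1}{1-\alpha_0\alpha_1},\quad k(1\mid1)=\frac{1-\alpha_0}{1-\alpha_0\alpha_1},\quad k(0\mid1)=\alpha_0k(0\mid0),\quad k(1\mid0)=\alpha_1k(1\mid1).
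\]
By symmetry, $Z$ is uniform. The odds are $(a\alpha_0,a/\alpha_1)$. The masks are independent of $(A,Y)$, so replacing $a$ by $1$ changes the joint law of the odds and $Y$ by at most $2\delta$. After this replacement the odds are independent of $Y$, which gives (D2). No edge out of $Z$ is used.

\emph{M3 and M6.} Let $(C,\alpha_0,\alpha_1)$ be an input to $Y$, with $C$ a uniform bit, and let $A$ be an output of $Y$. Set
\[
Y=C\oplus U\oplus N(\alpha_U).
\]
Under M3, $U$ is a uniform bit on the edge $Y\bi Z$ and $Z$ copies it, so no edge out of $Z$ is used. Under M6, $U$ is the uniform bit $Z$ itself, so no edge with an arrowhead at $Z$ is used. The odds are $o_z=a\,\alpha_z^{1-2(C\oplus z)}$. Setting the bit $N(\alpha_U)$ to zero changes $(V',Y)$ with probability at most $\delta$, and it makes $(A,Y)$ independent of $(C,\alpha_0,\alpha_1)$. Replacing $a$ by $1$ then costs at most $2\delta$ and leaves a quantity independent of $Y$. This gives (D2).
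\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Appendix~\ref{app:formulas} proves the formulas. If none of R1--R8 holds, Lemma~\ref{lem:cases} leaves two cases. In the first, Lemma~\ref{lem:parity} gives (a). This case requires a child of $Z$ in the district of $Z$. In the second, Lemmas~\ref{lem:base} and~\ref{lem:hide} with $\delta\le\varepsilon/5$ give (b). For $\varepsilon<1/4$, statement (b) precludes recovering $f^0$, since thresholding $f^0$ gives the most accurate classifier on $P^0$. The claim about $P^0$ follows from the last part of Lemma~\ref{lem:cases} and Theorem~\ref{thm:dist}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nooverlap}}

Sufficiency was shown in Appendix~\ref{app:formulas}. By Theorem~\ref{thm:pred}, it remains to treat graphs that satisfy R5, R6 or R7 but none of R1--R4 and R8.

Under R5, the failures of R2 and R3 give $\Out(Z)$ and $\In(Y)$. The two models of Example~\ref{ex:causal} can then be built on $\G$, with $V_1$ an input to $Y$ and $V_2$ an output of $Z$.

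Under R6, the failures of R1 and R4 give $\In(Z)$ and $\In(Y)$. Let $B$ and $C$ be uniform inputs to $Z$ and to $Y$, and set $Z=B$. Take $Y=C\oplus N(1/3)$ with $X=(C,B)$ in one model. Take $Y=C\oplus Z\oplus N(1/3)$ with $X=(C\oplus B,B)$ in the other. The training laws agree, but $f^0\in\{1/4,3/4\}$ in the first model and $f^0=1/2$ in the second.

Under R7, the nodes $Y$ and $Z$ are not adjacent. The failures of R1, R2 and R8 give $\In(Z)$, $\Out(Z)$ and a component adjacent to $Y$. Let $Z$ copy a uniform input $B$, and let an output $B'$ copy $Z$. Let $A$ be an input or output of the uniform bit $Y$, with $A\oplus Y=N(1/3)$. The encodings $(A,B,B')$ and $(A\oplus B\oplus B',B,B')$ agree on the training support. Their ideal predictors differ whenever $B\ne B'$, which has probability $1/2$ under $P^0$.

In all these models $\Pt(y,z)=1/4$. \qed

\subsection{Proof of Corollary~\ref{cor:inv}}

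The set $V^\perp\cup\{Y\}$ contains all its ancestors in $\G$, so it has the same law under $\Pt$ and $P^0$. If no node of $V^\perp$ is adjacent to $Y$, then (F1)--(F3) show that $Y$ is independent of $V^\perp$. If $\G$ is purely spurious, then $f^\perp=f^0$ and Theorem~\ref{thm:pred} applies.

In the remaining case, some path in $\G^0$ from $Y$ to a component outside $V^\perp$ is open given $V^\perp$. Stop the path at the first such component, say $V_m$. The path avoids $Z$, because the neighbors of $Z$ in $\G^0$ are components outside $V^\perp$. Its interior nodes therefore lie in $V^\perp$ and are colliders. Since $V_m$ is a descendant of $Z$, it is not a parent of the node before it. The path thus consists of an edge $Y\to V_1$ or $Y\bi V_1$, followed by $V_1\bi\cdots\bi V_m$.

Let this path display shares of a bit $C$. This bit is a noisy copy of $Y$ if the first edge is directed, and a latent cause of $Y$ otherwise. Let the neighbor of $Y$ in $V^\perp$ display an input or output bit $A$. If at most one of $A$ and $C$ is a cause of $Y$, give them the law of two copies of a uniform $Y$ with independent noises $N(1/3)$. If both are causes, let them be independent and uniform, and let $Y$ be a noisy copy of one of them, chosen by a fair coin. Let $Z$ be an independent uniform bit.

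In either case the training law is positive and symmetric in $A$ and $C$. The shares that lie in $V^\perp$ are independent of $(A,Y)$, so $f^\perp$ is a non-constant function of $A$ alone. Exchanging $A$ and $C$ while fixing the first $m-1$ shares is a bijection that preserves the training law and changes $f^\perp$. \qed

\end{document}
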